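# Distributed Nonsmooth Robust Resource Allocation with Cardinality Constrained Uncertainty and the Fewest Broadcast Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents with private nonsmooth convex costs who share $r$ resource constraints under cardinality constrained uncertainty. Wei et al. proposed a projected primal-dual flow that broadcasts $6rn$ real signals, and stated that it converges for strictly convex costs. We show that this flow can rest at an infeasible allocation. We then construct an initialization-free flow that converges to a robust optimum without strict convexity, with explicit rates. It broadcasts $2r(n-1)+\omega_{2r}(\mathcal G)$ signals, where $\omega_{2r}$ is a partition-connectivity parameter of the graph $\mathcal G$. This number always lies between $2rn$ and $r(3n-2)$. On every connected graph it is the exact minimum among algorithms whose steady-state signals depend smoothly on the data and whose steady-state error is at most proportional to link errors.

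## 1 Introduction

In distributed resource allocation, agents minimize a sum of private costs under shared constraints while communicating only with neighbours. Yi, Hong and Liu [3] gave initialization-free flows for deterministic constraints, and Zeng, Yi and Hong [4] treated polyhedral uncertainty. The cardinality constrained model of Bertsimas and Sim [2] adds a second coupling, because all agents share one uncertainty budget. Wei et al. [1] designed a flow for this model. Their Theorem 5.1 states that, for strictly convex costs on a connected graph, the trajectory is bounded and the allocation converges to the robust optimum.

Strict convexity can be avoided in related problems, for example by phase-lead compensation [5]. Recent discrete-time methods also give rates for nonsmooth problems with coupled constraints [6, 7]. These results do not determine how many signals the agents need.

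The standard design that is both initialization-free and bounded is proportional-integral [8, 3]. Each agent broadcasts two signals for every scalar on which the network must agree. A robust constraint requires agreement on a price and a threshold, so this design uses $4rn$ signals. The methods we know with one signal per agreed scalar need a prescribed initialization (see [9, 11]), unbounded internal states [9], vanishing gains, or sliding modes [10].

Minimal message dimension is a classical subject in economics, going back to Hurwicz and to Mount and Reiter [12]. Marschak and Reichelstein [13] studied it for individually addressed messages. These works concern the verification of an equilibrium. For local broadcast on a given graph, the closest results concern equality testing [14, 15]. We know of no earlier exact count, on an arbitrary graph, that is attained by a convergent optimization algorithm.

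This paper makes three contributions.

1. We show that Theorem 5.1 of [1] fails as stated (Example 6.1). We prove its conclusion for a new flow and for merely convex costs. The error is $o(t^{-1/2})$ along the trajectory, $O(1/t)$ for its time average, and exponentially small for piecewise linear-quadratic problems (Theorem 5.1).
2. The flow uses only subgradients, projections and constant gains. It broadcasts
$$B_r(\mathcal G)=2r(n-1)+\omega_{2r}(\mathcal G)\le r(3n-2)$$
signals in total, fewer than half as many as [1].
3. On every connected graph, every regular algorithm (Definition 5.1) needs $B_r(\mathcal G)$ signals. If the budgets are public and equally shared, as in [1], it still needs $B_r(\mathcal G)-r$ (Theorem 5.2).

Section 2 collects the tools, and Section 3 states the problem. Section 4 constructs the algorithm. Section 5 proves convergence and the lower bound. Section 6 gives examples, and Section 7 concludes.

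## 2 Preliminary

We write $|\cdot|$ for the Euclidean norm, $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The letter $C$ denotes constants that may change from line to line.

### 2.1 Graph Theory

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. Let $\mathcal N_i$ be the set of neighbours of $i$. For a partition $\mathcal P$ of $\mathcal V$, let $\mathcal P(i)$ be the set of parts that meet $\mathcal N_i\cup\{i\}$. Call $\ell\in\mathbb Z_{\ge0}^n$ *$d$-admissible* if
$$\sum_i\ell_i\,(|\mathcal P(i)|-1)\ge d\,(|\mathcal P|-1)\quad\text{for every partition }\mathcal P. \tag{1}$$
Define $\omega_d(\mathcal G)$ as the minimum of $\sum_i\ell_i$ over $d$-admissible $\ell$.

Condition (1) is weak partition connectivity of the hypergraph of closed neighbourhoods. The next lemma is a known rank statement; see [16, 17] and [18, Theorem 2.11]. We include a short proof over $\mathbb R$. Its first step follows the hypergraph orientation approach of [19].

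**Lemma 2.1.** Let $\ell$ be $d$-admissible. Each vertex $i$ can be assigned $\ell_i$ vectors $\chi_e\in\mathbb R^d$, together spanning $\mathbb R^d$, such that the equations
$$\chi_e^T(p_k-p_i)=0\qquad(e\text{ assigned to }i,\ k\in\mathcal N_i)$$
imply $p_1=\dots=p_n$.

*Proof.* There are $M=\sum_i\ell_i$ indices $e$. Say that an index of $i$ is *heard* by each vertex of $\mathcal N_i\cup\{i\}$. Let $\varphi(Y)$ count the indices heard in $Y\subset\mathcal V$. Then $\varphi$ is submodular, and (1) says that $\sum_{Y\in\mathcal P}(\varphi(Y)-d)\ge M-d$.

Take a coordinatewise maximal $\nu\in\mathbb Z^n$ such that $\nu(Y):=\sum_{i\in Y}\nu_i\le\varphi(Y)-d$ for all nonempty $Y$. Every vertex lies in a tight set. By submodularity, intersecting tight sets have a tight union. The maximal tight sets therefore partition $\mathcal V$, which gives $\nu(\mathcal V)=M-d$. It follows that $\nu_i\ge M-\varphi(\mathcal V\setminus\{i\})\ge0$.

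Let $Q$ be an $(M-d)\times M$ matrix in which vertex $k$ owns $\nu_k$ rows. These rows have independent indeterminates in the columns heard by $k$, and zeros elsewhere.

Fix $k$ and temporarily give it $d$ more such rows. A set of rows with owners $Y$ has size at most $\nu(Y)+d\le\varphi(Y)$, so Hall's theorem matches all rows to columns. Hence there is a set $T_k$ of $d$ columns heard by $k$ whose deletion leaves a minor of $Q$ that is a nonzero polynomial. Choose real entries that make these $n$ minors nonzero. Then $\dim\ker Q=d$, and a vector of $\ker Q$ that vanishes on some $T_k$ is zero.

Let the columns of $X$ be a basis of $\ker Q$, and let $\chi_e^T$ be the rows of $X$. If the equations hold, then $y_e=\chi_e^Tp_k$ is the same for all $k$ that hear $e$. A row of $Q$ owned by $k$ takes the same value on $y$ as on $Xp_k$. So $Qy=0$, and $y=Xp$ for some $p$. Now $X(p_k-p)$ vanishes on $T_k$, which gives $p_k=p$. ∎

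**Lemma 2.2.** We have $2r\le\omega_{2r}(\mathcal G)\le rn$. For a complete graph, $\omega_d=d$. For a tree, $\omega_d=d\,\mathrm{vc}(\mathcal G)$, where $\mathrm{vc}$ is the vertex cover number.

*Proof.* The partition into singletons gives $\omega_d\ge d$.

Suppose that $\ell_i+\ell_k\ge d$ on every edge of some spanning tree. For any $\mathcal P$, choose $|\mathcal P|-1$ tree edges that join distinct pairs of parts. Each contributes its own $\ell_i+\ell_k$ to the left side of (1), so $\ell$ is admissible. This gives all three upper bounds.

If $\mathcal G$ is a tree, cutting the edge $ik$ shows that $\ell_i+\ell_k\ge d$ is also necessary. Summing over a maximum matching and applying König's theorem finishes the proof. ∎

### 2.2 Projection Operator

Let $K$ be a closed convex cone, with polar $K^\circ$, normal cone $N_K$ and projection $P_K$. The following facts are standard.

- $\theta=P_K(\zeta)$ if and only if $\zeta-\theta\in N_K(\theta)$.
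- $\xi\in N_K(\theta)$ if and only if $\theta\in K$, $\xi\in K^\circ$ and $\xi^T\theta=0$.
- $N_K$ is monotone, and $P_K$ is the 1-Lipschitz gradient of $\frac12|P_K|^2$.

### 2.3 Differential Inclusion

**Lemma 2.3** [20, Chapter III]. Let $F$ be proper, closed and convex, and let $H$ be globally Lipschitz. From each point of $\operatorname{dom}\partial F$, the inclusion $\dot\Phi\in H(\Phi)-\partial F(\Phi)$ has a unique locally Lipschitz solution on $[0,\infty)$. The function $F(\Phi(t))$ is locally absolutely continuous. For almost every $t$, its derivative equals $\langle\phi,\dot\Phi(t)\rangle$ for every $\phi\in\partial F(\Phi(t))$.

**Lemma 2.4** [21]. Suppose that the graph of $\mathcal F$ is a finite union of polyhedra and that $\mathcal F^{-1}(0)\neq\emptyset$. Then there are $C,\varepsilon_0>0$ such that $\operatorname{dist}(\Phi,\mathcal F^{-1}(0))\le C|\xi|$ whenever $\xi\in\mathcal F(\Phi)$ and $|\xi|\le\varepsilon_0$.

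## 3 Problem Formulation

Agent $i$ knows its cost $f_i$ and its set $\Omega_i\subset\mathbb R^q$. For $j=1,\dots,r$ it also knows vectors $a_{ij},\hat a_{ij}\in\mathbb R^q$, a resource share $b_{ij}$ and a budget share $\gamma_{ij}\ge0$. Put $\gamma_j=\sum_i\gamma_{ij}$ and $\Omega=\prod_i\Omega_i$. The problem is
$$\begin{aligned}&\min_{x\in\Omega}\ f(x)=\sum_if_i(x_i)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,r,\\ &g_j(x)=\sum_i(a_{ij}^Tx_i-b_{ij})+\max\Big\{\sum_i\eta_i\,\hat a_{ij}^Tx_i:\ |\eta_i|\le1,\ \sum_i|\eta_i|\le\gamma_j\Big\}.\end{aligned}\tag{2}$$
The uncertain problem of [1] is the case of $m$ blocks of diagonal constraints. There $r=mq$, the vectors $a_{ij}$ and $\hat a_{ij}$ are multiples of one coordinate vector, and $\gamma_{ij}=\gamma_j/n$.

**Assumption 3.1.**

1. $\mathcal G$ is undirected and connected.
2. Each $\Omega_i$ is closed and convex, and $f_i$ is finite and convex on an open convex set containing $\Omega_i$.
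3. Problem (2) has a minimizer, and some $x\in\Omega$ has $g_j(x)<0$ for all $j$.

Let $f^*$ be the optimal value. Let $F_i$ equal $f_i$ on $\Omega_i$ and $+\infty$ elsewhere, so that $\partial F_i=\partial f_i+N_{\Omega_i}$. Put $F=\sum_iF_i$. Linear programming duality gives, as in [2],
$$g_j(x)=\min_{z\ge0}\sum_i\big[a_{ij}^Tx_i-b_{ij}+\gamma_{ij}z+(|\hat a_{ij}^Tx_i|-z)_+\big].\tag{3}$$

We describe each agent's part of the uncertainty by the cone
$$K_{ij}=\{(\lambda,v,\beta)\in\mathbb R^3:\ |v|\le\lambda,\ |v|\le\gamma_{ij}\lambda+\beta\}.\tag{4}$$
Here $\lambda$ is a price, $v$ is the priced deviation, and $\beta$ is the priced budget borrowed from other agents. Maximizing a linear form first over $\beta$ and then over $v$ gives
$$K_{ij}^\circ=\{(\xi_1,\xi_2,-z):\ z\ge0,\ \xi_1+\gamma_{ij}z+(|\xi_2|-z)_+\le0\}.\tag{5}$$

**Lemma 3.1.** Under Assumption 3.1, $x$ solves (2) if and only if there are reals $\lambda_j,z_j,v_{ij},\beta_{ij},u_{ij}$ such that, for all $i$ and $j$,
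$$-\sum_j(\lambda_ja_{ij}+v_{ij}\hat a_{ij})\in\partial F_i(x_i),\tag{6a}$$
$$(a_{ij}^Tx_i-b_{ij}-u_{ij},\ \hat a_{ij}^Tx_i,\ -z_j)\in N_{K_{ij}}(\lambda_j,v_{ij},\beta_{ij}),\tag{6b}$$
$$\sum_iu_{ij}=\sum_i\beta_{ij}=0.\tag{6c}$$
In that case
$$f(x')+\sum_j\lambda_jg_j(x')\ge f(x)\quad\text{for all }x'\in\Omega.\tag{7}$$

*Proof.* Assume (6). Summing the inequality in (5) over $i$ and using (3) gives $g_j(x)\le0$. Put
$$l_j(x')=\sum_i[\lambda_j(a_{ij}^Tx_i'-b_{ij})+v_{ij}\hat a_{ij}^Tx_i'].$$
The orthogonality in (6b) gives $l_j(x)=0$. Since $|v_{ij}|\le\lambda_j$ and $\sum_i|v_{ij}|\le\gamma_j\lambda_j$, we have $l_j\le\lambda_jg_j$. By (6a), $x$ minimizes $F+\sum_jl_j$. This proves (7), and hence optimality.

Conversely, let $x$ be optimal. Slater's condition gives $\lambda_j\ge0$ with $\lambda_jg_j(x)=0$ and $0\in\partial F(x)+\sum_j\lambda_j\partial g_j(x)$. So (6a) holds with $v_{ij}=\lambda_j\eta_{ij}$, where $(\eta_{ij})_i$ is a maximizer in (2). Let $z_j$ be a minimizer in (3). Choose
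$$u_{ij}\ge a_{ij}^Tx_i-b_{ij}+\gamma_{ij}z_j+(|\hat a_{ij}^Tx_i|-z_j)_+,\qquad \beta_{ij}\ge|v_{ij}|-\gamma_{ij}\lambda_j$$
so that (6c) holds. This is possible because both right sides have nonpositive sums over $i$.

The two vectors in (6b) now lie in $K_{ij}^\circ$ and $K_{ij}$. Their inner products are nonpositive and sum over $i$ to $\lambda_jg_j(x)=0$. Each therefore vanishes, which is (6b). ∎

A *distributed algorithm* gives agent $i$, with private data $D_i$, a state $\Phi_i$ and laws
$$\dot\Phi_i\in\mathcal F_i\big(D_i,\Phi_i,(s_k)_{k\in\mathcal N_i}\big),\qquad s_i=s_i(D_i,\Phi_i)\in\mathbb R^{d_i},\qquad x_i=x_i(D_i,\Phi_i).\tag{8}$$
The laws may depend on $\mathcal G$ and $i$, and the states may have any dimension. The *number of signals* is $\sum_id_i$. The flow of [1] has this form with $d_i=6r$.

## 4 Algorithm Design

Agent $i$ keeps its allocation $x_i$, a vector $\bar v_i\in\mathbb R^r$, and an estimate $p_i=(\bar\lambda_i,\bar z_i)\in\mathbb R^{2r}$ of the prices and thresholds. Let $\mathcal C=\{p:p_1=\dots=p_n\}$.

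Apply Lemma 2.1 with $d=2r$ and an admissible $\ell$ of minimum sum. Its equations have rank $2r(n-1)$. Select that many independent equations, called *checks*, and scale them to form the rows of a matrix $R$ with
$$\ker R=\mathcal C,\qquad\|R\|\le1/4.\tag{9}$$
This construction is done once and depends only on $\mathcal G$ and $r$.

The check $\chi_e^T(p_k-p_i)$ is owned by the listener $k$, who keeps two scalar states for it. Stack these states into vectors $\mu$ and $w$, and put
$$y=\mu+2w,\qquad h=R^Ty,\qquad h_i=(h_i^\lambda,h_i^z)\in\mathbb R^{2r}.$$
The algorithm is
$$\begin{cases}\theta_{ij}=(\lambda_{ij},v_{ij},\beta_{ij})=P_{K_{ij}}\big(\bar\lambda_{ij}+a_{ij}^Tx_i-b_{ij}-h^\lambda_{ij},\ \ \bar v_{ij}+\hat a_{ij}^Tx_i,\ \ h^z_{ij}-\bar z_{ij}\big),\\[2pt] \dot x_i\in-\partial f_i(x_i)-N_{\Omega_i}(x_i)-\sum_j(\lambda_{ij}a_{ij}+v_{ij}\hat a_{ij}),\\[2pt] \dot{\bar v}_i=v_i-\bar v_i,\qquad\dot{\bar\lambda}_i=\lambda_i-\bar\lambda_i,\qquad\dot{\bar z}_i=\beta_i-h_i^z,\\[2pt] \dot\mu=Rp,\qquad\dot w=Rp-w.\end{cases}\tag{10}$$
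Here $x_i(0)\in\Omega_i$, and all other initial values are arbitrary.

Agent $i$ broadcasts its $\ell_i$ *posts* $\chi_e^Tp_i$ and the entries of $y$ that it owns. A check uses only its owner's state and one received post. The vector $h_i$ uses only checks owned by $i$ or by its neighbours. Hence (10) has the form (8), with exactly $B_r(\mathcal G)$ signals.

The state $w$ supplies damping, in the spirit of phase-lead compensation [5] and primal-dual extrapolation [22]. Adding it to $\mu$ before transmission makes this damping cost no extra signal.

Write $\Xi=(\bar v,p,\mu,w)$ and $\Phi=(x,\Xi)$. The compact form of (10) is
$$\dot\Phi\in\mathcal F(\Phi)=H(\Phi)-\partial F(x)\times\{0\},\tag{11}$$
where $H=(H_x,H_\Xi)$ is piecewise affine and globally Lipschitz. Put $z_i=\bar z_i+\dot{\bar z}_i$, so that $(\lambda_i,z_i)=p_i+\dot p_i$. The projection in (10) is equivalent to
$$\big(a_{ij}^Tx_i-b_{ij}-h_{ij}^\lambda-\dot{\bar\lambda}_{ij},\ \ \hat a_{ij}^Tx_i-\dot{\bar v}_{ij},\ \ -z_{ij}\big)\in N_{K_{ij}}(\theta_{ij}).\tag{12}$$

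**Lemma 4.1.** Under Assumption 3.1, $x$ solves (2) if and only if it is the allocation of an equilibrium of (10).

*Proof.* By (9), the range of $R^T$ is $\{h:\sum_ih_i=0\}$. At an equilibrium we have $p\in\mathcal C$ and $\beta=h^z$. So (10) and (12) give (6) with $u=h^\lambda$.

Conversely, given (6), take $p_i=(\lambda,z)$, $\bar v=v$, $w=0$, and $\mu$ with $R^T\mu=(u,\beta)$. By (6b), the projection returns $(\lambda_j,v_{ij},\beta_{ij})$. With (6a), this shows that the point is an equilibrium. ∎

## 5 Main Result

### 5.1 Convergence

The Lyapunov function is the squared distance to an equilibrium in the Hilbert norm
$$\|\Phi\|_*^2=|x|^2+|\bar v|^2+|p|^2+|\mu+Rp|^2+|Rp|^2+4|Rp-w|^2.\tag{13}$$

**Lemma 5.1.** For all $\Phi$ and $\Phi'$,
$$\langle\Phi-\Phi',H(\Phi)-H(\Phi')\rangle_*\le-\tfrac12|H_\Xi(\Phi)-H_\Xi(\Phi')|^2.\tag{14}$$

*Proof.* In this proof each variable denotes the difference of its values at $\Phi$ and $\Phi'$, and dots denote components of $H$. Sum the monotonicity inequalities for (12), using $\beta=\dot{\bar z}+h^z$. This gives
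$$\langle x,\dot x\rangle+\langle\bar v+\dot{\bar v},\dot{\bar v}\rangle+\langle p+\dot p,\dot p+h\rangle\le0.$$
Put $\rho=Rp=\dot\mu$, $e=\rho-w=\dot w$ and $\pi=\mu+\rho$. Then $\dot\pi=\rho+\dot\rho$, $\dot e=\dot\rho-e$ and $y=\pi+\rho-2e$. Therefore
$$\langle p+\dot p,h\rangle=\langle\pi,\dot\pi\rangle+\langle\rho,\dot\rho\rangle+|\rho|^2-2\langle e,\rho+\dot\rho\rangle.$$
The left side of (14) is thus at most
$$-|\dot{\bar v}|^2-|\dot p|^2-|\rho|^2-4|e|^2+2\langle e,\rho\rangle+6\langle e,\dot\rho\rangle.$$
We have $2\langle e,\rho\rangle\le\frac12|\rho|^2+2|e|^2$. By (9), $6\langle e,\dot\rho\rangle\le\frac32|e||\dot p|\le\frac12|\dot p|^2+\frac98|e|^2$. These two bounds give (14). ∎

Inequality (14) does not control $\dot x$. For that we use a second function,
$$\Psi(\Phi)=\tfrac12\sum_{i,j}|\theta_{ij}|^2-\tfrac12|\bar\lambda|^2-\tfrac12|\bar v|^2+\langle h^z,\bar z\rangle-\tfrac12|h^z|^2 .$$

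**Lemma 5.2.** The gradient of $\Psi$ is Lipschitz, $\nabla_x\Psi=-H_x$, and $|\nabla_\Xi\Psi|\le C|H_\Xi|$.

*Proof.* By Section 2.2, the gradient is Lipschitz and $\nabla_x\Psi=-H_x$. Its other components are
$$\nabla_{\bar v}\Psi=\dot{\bar v},\quad\nabla_{\bar\lambda}\Psi=\dot{\bar\lambda},\quad\nabla_{\bar z}\Psi=-\dot{\bar z},\quad\nabla_\mu\Psi=\tfrac12\nabla_w\Psi=R(-\lambda,z).$$
Since $\ker R=\mathcal C$ and $Rp=\dot\mu$,
$$\operatorname{dist}((\lambda,z),\mathcal C)\le|\dot p|+C|\dot\mu|.\tag{15}$$
The vector $(-\lambda,z)$ has the same distance from $\mathcal C$, which bounds $R(-\lambda,z)$. ∎

Define $\operatorname{err}(x)=|f(x)-f^*|+\sum_jg_j(x)_+$ and $\hat x(t)=\frac1t\int_0^tx(s)\,ds$.

**Theorem 5.1.** Under Assumption 3.1, algorithm (10) has a unique solution from every initial state with $x(0)\in\Omega$, and the following hold.

(i) $\Phi(t)$ is bounded and converges to an equilibrium. In particular, $x(t)$ converges to a solution of (2).

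(ii) $\operatorname{err}(x(t))=o(t^{-1/2})$ and $\operatorname{err}(\hat x(t))=O(1/t)$.

(iii) If $F$ is piecewise linear-quadratic, then $\Phi(t)$ converges exponentially.

Part (iii) covers, for example, polyhedral sets $\Omega_i$ with convex quadratic plus $l_1$ costs. The minimizer need not be unique.

*Proof.* Existence and uniqueness follow from Lemma 2.3. Statements about derivatives below hold on a set of times of full measure.

(i) By (14) and the monotonicity of $\partial F$, any two solutions satisfy
$$\tfrac{d}{dt}\|\Phi-\Phi'\|_*^2\le-|\dot\Xi-\dot\Xi'|^2.\tag{16}$$
Take for $\Phi'$ an equilibrium, which exists by Lemma 4.1. Then $\Phi$ is bounded and $\dot\Xi\in L^2(0,\infty)$.

Let $\phi=H_x-\dot x\in\partial F(x)$ and $J=F+\Psi$. Lemmas 2.3 and 5.2 give
$$\tfrac{d}{dt}J(\Phi)\le-|\dot x|^2+C|\dot\Xi|^2.\tag{17}$$
Since $J$ is bounded along the trajectory, $\dot\Phi\in L^2(0,\infty)$.

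Apply (16) to $\Phi$ and its time shifts. This shows that $\|\dot\Phi(t)\|_*$ is nonincreasing. Hence
$$\tfrac t2\|\dot\Phi(t)\|_*^2\le\int_{t/2}^t\|\dot\Phi\|_*^2\to0,$$
that is, $|\dot\Phi(t)|=o(t^{-1/2})$. The graph of $\mathcal F$ is closed, so some cluster point $\Phi^\infty$ is an equilibrium. By (16), the whole trajectory converges to it.

(ii) By (12), the vector displayed there lies in $K_{ij}^\circ$. Sum the inequality in (5) over $i$. Use $\sum_ih_i=0$, replace each $z_{ij}$ by $z_{1j}\ge0$ with the help of (15), and apply (3). The result is
$$g_j(x)\le C|\dot\Xi|.$$
This derivation uses only affine relations and membership in convex cones, so it also applies to time averages. Thus $g_j(\hat x(t))\le C|\Xi(t)-\Xi(0)|/t$. By (7), the same two rates bound $f-f^*$ from below.

For the upper bound, take a solution of (6) with components $x^*,z^*,u^*$. Define $\Phi^\circ$ by
$$x=x^*,\quad\bar v=0,\quad p_i=(0,z^*),\quad w=0,\quad R^T\mu=(u^*,0).$$
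At $\Phi^\circ$ the argument of each projection lies in $K_{ij}^\circ$. So $\theta=0$ there, and $H(\Phi^\circ)=0$. By convexity and (14),
$$f(x)-f^*\le\langle\phi,x-x^*\rangle\le-\langle\Phi-\Phi^\circ,\dot\Phi\rangle_*.$$
The right side is $o(t^{-1/2})$. Integration and Jensen's inequality also give
$$f(\hat x(t))-f^*\le\|\Phi(0)-\Phi^\circ\|_*^2/(2t).$$
The pointwise estimates extend to all $t$ by continuity.

(iii) The graph of $\partial F$ is a finite union of polyhedra [23, Proposition 12.30], and so is the graph of $\mathcal F$. By (16), $\|\Phi(t)-\Phi^\infty\|_*$ is at most twice the $\|\cdot\|_*$-distance from $\Phi(t)$ to the set of equilibria. Lemma 2.4 therefore gives $|\Phi-\Phi^\infty|\le C|\dot\Phi|$ for large $t$.

By the convexity of $F$ and Lemma 5.2,
$$J(\Phi)-J(\Phi^\infty)\le-\langle\dot x,x-x^\infty\rangle+\langle\nabla_\Xi\Psi,\Xi-\Xi^\infty\rangle+C|\Phi-\Phi^\infty|^2\le C|\dot\Phi|^2.$$
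Put $I(t)=\int_t^\infty|\dot\Phi|^2$. Integrating (16) with $\Phi'=\Phi^\infty$, and integrating (17), gives $I\le C|\dot\Phi|^2=-C\dot I$. So $I$ decays exponentially. Since $\|\dot\Phi\|_*$ is nonincreasing, $|\dot\Phi(t+1)|^2\le CI(t)$, and (iii) follows. ∎

### 5.2 The Minimum Number of Signals

The lower bound uses only instances in the diagonal format of [1], with $m=1$ and $q=r$. In this subsection, products, quotients, minima and inequalities of vectors in $\mathbb R^r$ are componentwise.

Fix $\bar\gamma\in(0,n-1)^r$. A *quadratic instance* has
$$\Omega_i=\mathbb R^r,\qquad f_i=\tfrac12|x_i-c_i|^2,\qquad a_{ij}=\alpha_{ij}\mathbf e_j,\qquad\hat a_{ij}=\mathbf e_j,$$
where $\mathbf e_j$ is the $j$-th coordinate vector, $\alpha_1=\mathbf 1$, and $\gamma_i=\bar\gamma/n$ for $i\ge2$. The data of agent $i$ are $D_i=(c_i,b_i,\alpha_i,\gamma_i)$. We write $x^*(D)$ for the minimizer.

Let $W$ be the space of parameters $\tau=(\lambda,z,u,\beta,\alpha_2,\dots,\alpha_n)$ with $\sum_iu_i=\sum_i\beta_i=0$. Its dimension is $2rn+r(n-1)$. Define the instance $D(\tau)$ by
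$$\gamma_1=-\beta_1/\lambda,\quad v_i=\gamma_i\lambda+\beta_i,\quad c_i=z+\alpha_i\lambda+v_i,\quad b_i=(\alpha_i+\gamma_i)z-u_i.\tag{18}$$
In particular $v_1=0$. The *test family* $\mathcal T\subset W$ is the open set on which $\lambda,z,\alpha_i,\gamma_1>0$ and $0<v_i<\lambda$ for $i\ge2$.

The *equal-share family* $\mathcal T_0\subset\mathcal T$ is given by $\gamma_1=\bar\gamma/n$. It is open in a subspace of codimension $r$. It is nonempty, as one sees by taking $v_i=\bar\gamma\lambda/(n-1)$ for $i\ge2$.

Call a state of (8) an *$\varepsilon$-rest state* if $0\in\mathcal F_i$ for every $i$ after each received vector has been changed by some offset of norm at most $\varepsilon$. Different receivers may have different offsets.

**Definition 5.1.** An algorithm (8) is *regular* if there is a nonempty open set $\mathcal U\subset\mathcal T$ with the following properties.

- **(R1)** For each $\tau\in\mathcal U$ one can choose an equilibrium for $D(\tau)$ so that its signals $s(\tau)$ are $C^1$ in $\tau$.
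- **(R2)** For each $\tau\in\mathcal U$ there are $C,\varepsilon_0>0$ with this property. Let $0\le\varepsilon\le\varepsilon_0$, and take an $\varepsilon$-rest state of a quadratic instance $D$ whose data, allocation and signals are within $\varepsilon_0$ of those chosen at $\tau$. Then $|x-x^*(D)|\le C\varepsilon$.

It is *regular for equal shares* if the same holds with $\mathcal T_0$ in place of $\mathcal T$, and with (R2) restricted to $\gamma_1=\bar\gamma/n$.

Condition (R1) is automatic when equilibria exist and the laws are semialgebraic on quadratic instances, because a semialgebraic selection is $C^1$ on a dense open set. For $\varepsilon=0$, (R2) is forced by convergence from every initial state. For $\varepsilon>0$, it asks for a finite steady-state gain from link errors to the allocation.

We first describe the optimality conditions near the test family. Suppose that $\lambda,z,x_i>0$ and $|v_i|<\lambda$. Only the second inequality in (4) can then be active. Its normals with last entry $-z_j$ are $z_j(-\gamma_{ij},\varsigma,-1)$, where $\varsigma$ is a subgradient of $|\cdot|$ at $v_{ij}$. So, for agent $i$, (6a) and (6b) are equivalent to
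$$x_i+\alpha_i\lambda+v_i=c_i,\quad\min\{z-x_i,v_i\}=0,\quad\beta_i=v_i-\gamma_i\lambda,\quad u_i=\alpha_ix_i-b_i+\gamma_iz.\tag{19}$$
By (18), the minimizer of $D(\tau)$ is $x_i=z$ for all $i$. We call the values $(x,v,\lambda,z)$ at $\tau$ *nominal*.

**Lemma 5.3.** Fix $\tau\in\mathcal T$, and let $D$ be a quadratic instance near $D(\tau)$.

(a) Equations (19) and (6c) have a solution near the nominal one that is Lipschitz in $D$. Its allocation is $x^*(D)$.

(b) Suppose that values near the nominal ones satisfy (19), with a separate pair $(\lambda_i,z_i)$ for each agent. If $|\lambda_i-\lambda_1|$, $|z_i-z_1|$, $|\sum_iu_i|$ and $|\sum_i\beta_i|$ are all at most $\varepsilon$, then $|x-x^*(D)|\le C\varepsilon$.

*Proof.* The coordinates decouple, so let $r=1$. Near the nominal values, $v_i>0$ and hence $x_i=z$ for $i\ge2$. For agent 1, write $v_1=\sigma_+$ and $x_1=z-\sigma_-$. With $\kappa=\sum_i(\alpha_i+\gamma_i)>0$, the system reduces to
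$$\kappa z-\sigma_-=\sum_ib_i,\qquad nz+\kappa\lambda-\sigma_-=\sum_ic_i,\qquad z+\lambda+\sigma=c_1.\tag{20}$$
Eliminating $z$ and $\lambda$ prescribes the value of $\sigma+\sigma_-(2\kappa-n)/\kappa^2$. This function of $\sigma$ has the two positive slopes $1$ and $((\kappa-1)^2+n-1)/\kappa^2$.

So (20) has a unique solution, and it is locally Lipschitz in $\kappa$ and the right sides. The sufficiency part of Lemma 3.1 now gives (a). In (b), the triple $(z_1,\lambda_1,\sigma)$ satisfies (20) up to $O(\varepsilon)$, and the same Lipschitz bound applies. ∎

The next lemma is a first-order version of the instance-mixing argument used for message spaces [12]. Given linear maps $L_1,\dots,L_n$, call a tuple $(\xi^1,\dots,\xi^n)$ *compatible* if $L_k\xi^i=L_k\xi^k$ whenever $i\in\mathcal N_k$.

**Lemma 5.4.** Consider a regular algorithm and a point $\tau\in\mathcal U$. Let the vectors $\xi^i=(\lambda^i,z^i,u^i,\beta^i,\alpha^i)\in W$ be compatible for the derivatives $L_k=s_k'(\tau)$. Then
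$$z^1=\dots=z^n,\qquad\sum_iu_i^i=0,\qquad\sum_i\beta_i^i+\sum_{i\ge2}(\alpha_i+\gamma_i)(\lambda^i-\lambda^1)=0,\tag{21}$$
where $\alpha_i$ and $\gamma_i$ are evaluated at $\tau$.

*Proof.* For small $\delta$ of either sign, put $\tau^i=\tau+\delta\xi^i$. Give agent $i$ the data and the equilibrium state that it has at $\tau^i$. By (R2) with $\varepsilon=0$, its allocation is $z+\delta z^i$.

Agent $i$ is at rest when it receives $s_k(\tau^i)$ from each neighbour $k$, whereas $k$ sends $s_k(\tau^k)$. By compatibility these differ by $o(\delta)$. So we have built an $o(\delta)$-rest state of a mixed instance.

Mark with stars the solution that Lemma 5.3(a) gives for the mixed instance. By (R2),
$$x_i^*=z+\delta z^i+o(\delta).$$
We have $x_i^*=z^*$ for $i\ge2$ and $x_1^*\le z^*$. Using both signs of $\delta$, we conclude that all $z^i$ are equal. Comparing (18) at $\tau^i$ with (19) then gives $u_i^*=u_i+\delta u_i^i+o(\delta)$. Summing over $i$ gives the second relation.

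Since $\lambda^*-\lambda=O(\delta)$, the same comparison gives
$$\begin{aligned}\beta_i^*&=\beta_i+\delta\beta_i^i+(\alpha_i+\gamma_i)(\lambda+\delta\lambda^i-\lambda^*)+o(\delta),\\ v_1^*&=\lambda+\delta\lambda^1-\lambda^*+o(\delta).\end{aligned}$$
Sum the first line over $i$. We obtain $\lambda^*=\lambda+\delta\Lambda+o(\delta)$, where $\Lambda$ is determined by
$$\sum_i\beta_i^i+\sum_i(\alpha_i+\gamma_i)(\lambda^i-\Lambda)=0.$$
Finally, $v_1^*\ge0$ for both signs of $\delta$, which forces $\Lambda=\lambda^1$. ∎

**Lemma 5.5.** Let $E$ be a finite-dimensional space. Let $L_k:E\to\mathbb R^{d_k}$ and $P:E\to\mathbb R^d$ be linear, with $P$ onto and $\ker P\cap\bigcap_k\ker L_k=\{0\}$. Suppose that the disagreements $(P\xi^i-P\xi^1)_{i\ge2}$ of compatible tuples form a space of dimension at most $l$. Then
$$\sum_kd_k\ge\dim E-d-l+\omega_d(\mathcal G).$$

*Proof.* If a compatible tuple has nonzero disagreement, then some row of $P$ separates $\xi^i$ from $\xi^k$ on some edge $ik$. Appending that row to $L_k$ lowers the dimension of the disagreement space. After at most $l$ such steps the space is zero. It is therefore enough to treat $l=0$.

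Choose $\dim E-d$ rows of the maps $L_k$ that complete the rows of $P$ to a basis of the dual of $E$. Let $E_0$ be their common kernel, so that $P$ maps $E_0$ bijectively onto $\mathbb R^d$. Let $\ell_k$ be the number of rows of $L_k$ that were not chosen.

Fix a partition $\mathcal P$. The tuples in $E_0^n$ that are constant on each part and have $\xi^1=0$ form a space of dimension $d(|\mathcal P|-1)$. On this space, compatibility amounts to at most $\sum_k\ell_k(|\mathcal P(k)|-1)$ linear equations. A solution has $P\xi^i=P\xi^1=0$ for all $i$, so it is zero. Hence (1) holds, and $\sum_k\ell_k\ge\omega_d(\mathcal G)$. ∎

**Theorem 5.2.** Let $\mathcal G$ be any connected graph with $n\ge2$, and let $r\ge1$.

(i) Algorithm (10) is regular, and regular for equal shares. It uses $B_r(\mathcal G)$ signals.

(ii) Every regular algorithm uses at least $B_r(\mathcal G)$ signals.

(iii) Every algorithm that is regular for equal shares uses at least $B_r(\mathcal G)-r$ signals.

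*Proof.* (i) The equilibrium built in Lemma 4.1 has posts $\chi_e^T(\lambda,z)$ and $y=(RR^T)^{-1}R(u,\beta)$. These are linear in $\tau$, which gives (R1).

At an $\varepsilon$-rest state we have $Rp=O(\varepsilon)$, so $p_i-p_1=O(\varepsilon)$. The locally computed vectors $h_i$ have sum $O(\varepsilon)$. Each agent satisfies (6a) and (6b) with its own $(\lambda_i,z_i)=p_i$ and with $(u_i,\beta_i)=h_i$.

The vectors $\chi_e$ span $\mathbb R^{2r}$, so nearly nominal posts make every $p_i$ nearly nominal. The same then holds for $v_i=c_i-x_i-\alpha_i\lambda_i$. Thus (19) holds, and Lemma 5.3(b) gives (R2).

(ii) Choose a point of $\mathcal U$ where the derivative of $\tau\mapsto(s(\tau),\lambda,z)$ has maximal rank. Let $N$ be the dimension of its kernel there. By the constant rank theorem, there are local $C^1$ coordinates $(\xi,\eta)$, ranging over a box around the origin of $E\times\mathbb R^N$, in which this map depends only on $\xi$ and is an immersion in $\xi$. Here $\dim E=\dim W-N$.

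We claim that $u$ and $\beta$ also depend only on $\xi$. Take a vector tangent to the $\eta$-directions. Apply Lemma 5.4 with this vector in position $i$ and zero in all other positions. The tuple is compatible and its $\lambda$-components vanish. So (21) shows that the $u_i$- and $\beta_i$-components of the vector vanish, which proves the claim. Only $\alpha$ can therefore vary with $\eta$, and $\partial\alpha/\partial\eta$ has rank $N$.

Let $L_k$ and $P$ be the derivatives of $s_k$ and $(\lambda,z)$ with respect to $\xi$ at $\xi=0$. Then $P$ maps $E$ onto $\mathbb R^{2r}$, and $\ker P\cap\bigcap_k\ker L_k=\{0\}$.

Take a compatible tuple $(\xi^i)$ in $E^n$. Apply Lemma 5.4 at each point $(0,\eta)$ to the tangent vectors $(\xi^i,0)$. Their components $\lambda^i,z^i,\beta^i$ do not depend on $\eta$, and $\gamma_i$ is constant for $i\ge2$. By (21), all $z^i$ are equal, and
$$\sum_{i\ge2}\alpha_i(0,\eta)^T(\lambda^i-\lambda^1)$$
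is constant in $\eta$. Differentiating at $\eta=0$ gives $N$ independent linear equations for $(\lambda^i-\lambda^1)_{i\ge2}$, and these equations do not depend on the tuple.

Lemma 5.5 therefore applies with $d=2r$ and $l=r(n-1)-N$. It gives
$$\sum_kd_k\ge(\dim W-N)-2r-\big(r(n-1)-N\big)+\omega_{2r}(\mathcal G)=B_r(\mathcal G).$$

(iii) Repeat Lemma 5.4 and the proof of (ii) in the subspace that contains $\mathcal T_0$ as an open set. All mixed instances then have equal shares. The only change is that $\dim W$ drops by $r$. ∎

**Remark 5.1.** The lower bound is a worst-case statement for $r$ constraints, and it is already attained with $m=1$. We do not claim it for the diagonal format with a fixed $m\ge2$. It also does not cover the methods of Section 1 that use a prescribed initialization, unbounded states or vanishing gains. Nor does it cover clocked multiplexing, or sliding modes whose selections are coordinated between agents.

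**Remark 5.2.** Theorem 5.1 uses only property (9) of $R$, so it is not necessary to compute $\omega_{2r}$. Two-colour a spanning tree. Let one colour post $\bar\lambda_i$ and the other post $\bar z_i$, and check both vectors on every tree edge. This explicit design uses $r(3n-2)$ signals on any connected graph. By Lemma 2.2 and Theorem 5.2, it is optimal on paths with an even number of vertices.

## 6 Numerical Examples

All values in this section are exact.

**Example 6.1 (the flow of [1] can rest at an infeasible point).** Take two agents joined by an edge of unit weight. Let $m=q=1$, $\gamma=1$, $a_i=\hat a_i=1$, $\Omega_i=[0,10]$, $(b_1,b_2)=(4,2)$ and
$$f(x)=\tfrac12(x_1-6)^2+\tfrac12(x_2-4)^2.$$
The robust constraint is $x_1+x_2+\max\{x_1,x_2\}\le6$, and the assumptions of [1] hold. In the notation of that paper, set
$$\bar x=(3,1),\quad\bar z_i=2,\quad\bar w_i=-1,\quad\bar\lambda_i^1=2,\quad\bar\lambda_i^2=1,\quad\mu=y^1=0,\quad y^2=(0,1).$$
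Substitution shows that every right side of its algorithm vanishes. Yet $x=(3,1)$ has worst-case consumption $7>6$. This constant trajectory contradicts Theorem 5.1(ii) of [1].

The cause is that the multipliers $\lambda_i^2$ are driven to consensus. This enforces only the sum of the local inequalities $\hat a_ix_i\le z_i+w_i$.

The robust optimum is $x=(2,2)$. It satisfies (6) with $\lambda=z=2$, $v=(2,0)$, $\beta=(1,-1)$ and $u=(-1,1)$. By Theorem 5.1(iii), the allocation of algorithm (10) converges to it exponentially.

**Example 6.2 (signal counts).** The simulation in [1] uses a path with four agents and $r=4$. Its flow broadcasts 96 signals, a proportional-integral design broadcasts 64, and (10) broadcasts 40.

**Example 6.3 (mixing price and threshold helps).** Take the cycle on four vertices and $r=1$. The singleton partition gives $\omega_2\ge3$. Let agents 1, 2 and 3 post $\bar\lambda_1$, $\bar\lambda_2+\bar z_2$ and $\bar z_3$, respectively.

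The two checks on edge 12 force $p_1=p_2$, and those on edge 23 force $p_2=p_3$. Agent 4 checks its price against agent 1 and its threshold against agent 3. Hence $B_1=9$. If only unmixed coordinates were posted, each coordinate would need two posts, for a total of 10 signals.

## 7 Conclusion

We gave an initialization-free projected flow for nonsmooth resource allocation under cardinality constrained uncertainty. It repairs the convergence theorem of [1], removes strict convexity and provides rates. On every connected graph it uses $2r(n-1)+\omega_{2r}(\mathcal G)$ broadcast signals, which is the minimum for regular algorithms. Two questions remain open here: the additive gap $r$ for equal shares, and the least possible load on the busiest agent.

## References

[1] Y. Wei, S. Ding, H. Fang, X. Zeng, Q. Yang, B. Xin, Distributed nonsmooth robust resource allocation with cardinality constrained uncertainty, *Proc. Chinese Control Conference*, 2019; arXiv:1902.08458.

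[2] D. Bertsimas, M. Sim, The price of robustness, *Operations Research* 52, 2004.

[3] P. Yi, Y. Hong, F. Liu, Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems, *Automatica* 74, 2016.

[4] X. Zeng, P. Yi, Y. Hong, Distributed algorithm for robust resource allocation with polyhedral uncertain allocation parameters, *J. Systems Science and Complexity* 31, 2018.

[5] S. Yamashita, T. Hatanaka, J. Yamauchi, M. Fujita, Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions, *Automatica* 112, 2020.

[6] L. Ran, H. Li, L. Zheng, J. Li, R. Tang, Distributed optimization involving non-Lipschitzian, linear composite functions: unified algorithm design and convergence analysis, arXiv:2611.07703, 2026.

[7] D. Yarmoshik, N. T. Nguyen, A. Rogozin, A. Gasnikov, Decentralized optimization with mixed affine constraints, arXiv:2602.04479, 2026.

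[8] J. Wang, N. Elia, Control approach to distributed optimization, *Proc. Allerton Conference*, 2010.

[9] I. L. Donato Ridgley, R. A. Freeman, K. M. Lynch, Self-healing first-order distributed optimization, arXiv:2104.01959, 2021.

[10] S. Liang, X. Zeng, Y. Hong, Distributed nonsmooth optimization with coupled inequality constraints via modified Lagrangian function, *IEEE Trans. Automatic Control* 63, 2018.

[11] M. Doostmohammadian, S. Pequito, Low-bit distributed constrained optimization with application to optimal scheduling and allocation, arXiv:2610.24431, 2026.

[12] K. Mount, S. Reiter, The informational size of message spaces, *J. Economic Theory* 8, 1974.

[13] T. Marschak, S. Reichelstein, Network mechanisms, informational efficiency, and hierarchies, *J. Economic Theory* 79, 1998.

[14] M. S. Khan, N. H. Vaidya, Testing equality under the local broadcast model, *Proc. SIROCCO*, 2021.

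[15] L. Esperet, J.-F. Raymond, Multiparty equality in the local broadcast model, arXiv:2510.09143, 2025.

[16] W. Whiteley, A matroid on hypergraphs, with applications in scene analysis and geometry, *Discrete & Computational Geometry* 4, 1989.

[17] J. Brakensiek, S. Gopi, V. Makam, Generic Reed–Solomon codes achieve list-decoding capacity, *Proc. STOC*, 2023.

[18] O. Alrabiah, V. Guruswami, R. Li, Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields, arXiv:2304.09445, 2023.

[19] A. Frank, T. Király, Z. Király, On the orientation of graphs and hypergraphs, *Discrete Applied Mathematics* 131, 2003.

[20] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[21] S. M. Robinson, Some continuity properties of polyhedral multifunctions, *Mathematical Programming Study* 14, 1981.

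[22] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Mathematical Imaging and Vision* 40, 2011.

[23] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
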